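# Optimal Annealing and the Price of Surplus Nodes near Perfect Learning in Soft Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft committee machine with $K=ZM$ hidden nodes can imitate a teacher with $M$ nodes by copying each teacher node $Z$ times, but the copies merge slowly. We determine what this costs in data when the teacher's output carries Gaussian noise of variance $\sigma_\gamma^2$. We consider Gaussian inputs, orthonormal teacher vectors, smooth activations, and students that start and remain close to perfect learning. In the thermodynamic limit, and for permutation-symmetric order parameters, we prove that the best learning-rate schedule for $T$ examples per input dimension has asymptotic generalization error $\sigma_\gamma^2(\sqrt{M_*}+\sqrt{K_*})^2/(2T)$, with explicit constants. The price $K_*$ of the surplus nodes equals $K-M$ for the usual error function. It is bounded in the width for every activation that is not a rescaled error function. For tanh and softplus, a local $1/T$ bound with a width-independent constant also holds in every finite dimension, without symmetry. For the error function and sufficiently wide students, the optimal on-line error is smaller than that of the least-squares fit, by a factor of at least two in the limit of large width.

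---

How much data a neural network needs in order to learn a rule is a central question in the statistical mechanics of learning [1]. For on-line learning, where each example is used for one gradient step, the student-teacher scenario turns it into a question about differential equations for order parameters [2–4]. If the student has the size of the teacher and the outputs are noisy, the answer is classical. The learning rate must be annealed, the error falls off as the inverse number of examples, and optimal schedules can be found variationally [5,6]. With a suitable matrix-valued rate, on-line learning matches the maximum-likelihood fit [7]. This asymptotic theory rests on a non-singular Fisher matrix at the solution.

Over-parametrization removes that premise. Richert, Worschech and Rosenow [8] normalized the soft committee machine so that several student nodes copy each teacher node. They found that the differences between copies are soft modes, which slow noise-free learning to a power law. Related convergence rates have been proved for piecewise linear activations [9]. For a noisy teacher and a fixed learning rate, Ref. [8] reports numerically that the error decreases with the width, as Ref. [4] found for fully trained networks. This leaves open whether a wide student makes better or worse use of a given amount of data. Optimal schedules have recently been derived for linear models with power-law spectra [10,11], but there every mode has a fixed curvature. For a soft mode, both the curvature and the gradient noise vanish at the solution.

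Here we solve the optimal scheduling problem in the presence of soft modes. For symmetric states near perfect learning, we find the exact leading term of the smallest attainable error, for all $M$ and $Z$ and a general smooth activation (Theorem 1). To our knowledge, no such optimum was previously known for an over-realizable network. Surplus nodes never help in this regime. Depending on the activation, their price is zero, bounded in the width, or linear in the width. We then show, under a linear independence condition, that the rate $1/T$ survives in finite dimension and without symmetry (Theorem 2). Finally, we show that a single well-scheduled pass can outperform maximum likelihood (Theorem 3).

The inputs $\xi\in\mathbb R^N$ are standard Gaussian. The teacher has orthonormal vectors $B_1,\dots,B_M$, and the student has vectors $J_1,\dots,J_K$, where $K=ZM$ for an integer $Z\ge1$. In terms of the fields $x_i=J_i\cdot\xi$ and $y_n=B_n\cdot\xi$, the outputs are $\frac{\sqrt M}{K}\sum_i g(x_i)$ and $\frac1{\sqrt M}\sum_n g(y_n)$, as in Ref. [8]. Independent noise $\gamma\sim\mathcal N(0,\sigma_\gamma^2)$ with $\sigma_\gamma>0$ is added to the teacher's output. Throughout, $g$ is smooth and not affine, and each of its derivatives is bounded. We write

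$$
\Delta=\frac1Z\sum_i g(x_i)-\sum_n g(y_n),\qquad L=\tfrac12\langle\Delta^2\rangle=M\epsilon_g, \tag{1}
$$

where $\epsilon_g$ is the generalization error and brackets denote input averages. With $h=\eta/K$, $\tilde\gamma=\sqrt M\gamma$ and $s^2=M\sigma_\gamma^2$, a step with learning rate $\eta$ reads

$$
J_i^{\mu+1}=J_i^\mu-\frac hN(\Delta-\tilde\gamma)\,g'(x_i)\,\xi^\mu . \tag{2}
$$

The rate may depend on the time $\alpha=\mu/N$. In the thermodynamic limit, the order parameters $R_{in}=J_i\cdot B_n$ and $Q_{ij}=J_i\cdot J_j$ obey [3,4]

$$
\begin{aligned}
\dot R_{in}&=-h\langle\Delta\, g'(x_i)y_n\rangle,\\
\dot Q_{ij}&=-h\langle\Delta\,[g'(x_i)x_j+g'(x_j)x_i]\rangle+h^2H_{ij},
\end{aligned}\tag{3}
$$

with $H_{ij}=\langle(\Delta^2+s^2)g'(x_i)g'(x_j)\rangle$.

We divide the students into $M$ groups of $Z$ copies and denote the group of student $i$ by $n(i)$. Perfect learning is the state $J_i=B_{n(i)}$. We call $(R,Q)$ *symmetric* if it is invariant under permutations within groups and under joint permutations of groups and teacher nodes. Equation (3) preserves this property. For example, adding independent isotropic random vectors of equal length to the perfect weights gives, as $N\to\infty$, a symmetric state in which $P=Q-RR^{\mathsf T}$ is positive definite.

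The result involves a few Gaussian averages. The matrix $\langle g'(y_n)g'(y_m)\rangle$ has the positive eigenvalues $\lambda_1=\langle g'^2\rangle+(M-1)\langle g'\rangle^2$ and $\lambda_2=\dots=\lambda_M=\langle g'^2\rangle-\langle g'\rangle^2$. We set

$$
w(r)=\sum_{n=1}^M\lambda_n^2e^{-2\lambda_nr},\qquad M_*=\Big(\int_0^\infty\!\sqrt{w(r)}\,dr\Big)^2 . \tag{4}
$$

The triangle inequality gives $M\le M_*\le(1+\sqrt{M-1})^2$. Next, let

$$
t_0=\sum_n g''(y_n),\qquad t_1=\sum_n g'(y_n)y_n,\qquad t_2=\sum_{n\ne m}g'(y_n)y_m,
$$

and let $\beta=(\beta_1,\beta_2)$ attain the minimum in

$$
\nu=\frac1M\min_\beta\big\langle(t_0-\beta_1t_1-\beta_2t_2)^2\big\rangle . \tag{5}
$$

For $M=1$, quantities with index 2 are omitted. For $M\ge2$, the functions $t_1$ and $t_2$ are linearly independent, since $t_1\not\equiv0$ and only $t_2$ has a nonzero mixed derivative, $g''(y_1)+g''(y_2)$. With $\kappa=\langle g''(y)^2\rangle$ and $\chi=\langle y\,g'(y)g''(y)\rangle$, we define

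$$
\kappa_Z=\kappa+\frac{Z-1}2\nu,\qquad
\Lambda=2\kappa-\frac\nu2-(1-\beta_1)\chi,\qquad
K_*=(K-M)\frac{\max(\Lambda,0)}{4\kappa_Z}. \tag{6}
$$

**Theorem 1.** *Within the symmetric states, perfect learning has a neighborhood $\mathcal U$ with the following properties. Call a bounded measurable schedule $\eta:[0,T]\to[0,\infty)$ admissible if the solution of Eq. (3) stays in $\mathcal U$. All sufficiently small schedules are admissible. For every initial state in $\mathcal U$ with positive definite $P$,*

$$
\lim_{T\to\infty}\;T\inf_{\eta\ \mathrm{admissible}}\epsilon_g(T)=\frac{\sigma_\gamma^2}{2}\Big(\sqrt{M_*}+\sqrt{K_*}\Big)^2 . \tag{7}
$$

*If $K_*>0$, this value is attained by $\eta=K/\sqrt{2M\sigma_\gamma^2\Lambda(\alpha+\alpha_0)}$ with $\alpha_0$ large, followed by the cooldown (16) during the final fraction $\sqrt{M_*}/(\sqrt{M_*}+\sqrt{K_*})$ of the training time.*

Since $K_*$ is nondecreasing in $Z$, a wider student has no advantage. Three cases occur.

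(i) For $g(x)=\operatorname{erf}(x/\sqrt2)$ we have $g''=-xg'$. Hence $\nu=0$, $\beta_1=-1$, $\chi=-\kappa$ and $\Lambda=4\kappa$, so that $K_*=K-M$. A single teacher node, for instance, is learned with optimal error $\sigma_\gamma^2(1+\sqrt{K-1})^2/(2T)$.

(ii) If $\nu>0$, then $K_*\le M\max(\Lambda,0)/(2\nu)$ at every width. This covers all activations except $g=c_1\operatorname{erf}(c_2x)+c_3$. Indeed, if $\nu=0$, the mixed derivative forces $\beta_2=0$. Then $g''=\beta_1xg'$, and boundedness of $g'$ requires $\beta_1<0$.

(iii) If $\Lambda\le0$, surplus nodes cost nothing at order $1/T$. For $M=1$ one has $\Lambda=\frac32\kappa-\chi+\frac32\chi^2/\langle y^2g'^2\rangle$. This is positive for tanh, where $\chi<0$. It is negative for $g(x)=x-c\operatorname{erf}(x/\sqrt2)$ with small $c>0$, where $\kappa=O(c^2)$ and $\chi$ is positive and of order $c$.

The form of Eq. (7) reflects a conflict between two tasks. Merging the copies calls for a rate of order $T^{-1/2}$, whereas averaging the noise out of the group means calls for a rate of order $1/T$. The examples have to be divided between these tasks, and the square in Eq. (7) is the infimum of $M_*/\varphi+K_*/(1-\varphi)$ over $0<\varphi<1$. An inverse square root followed by a cooldown is used in large-scale training and has been analyzed for convex objectives [12]. That gradient noise can also attract copies to each other, as happens for $\Lambda<0$, was pointed out in Ref. [13].

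For the proof, we parametrize a symmetric state by $R_{in}=1+\rho_1$ for $n=n(i)$, $R_{in}=\rho_2$ otherwise, and

$$
P_{ij}=\Sigma_{n(i)n(j)}+q\,(Z\delta_{ij}-\delta_{n(i)n(j)}).
$$

Here $P$ is the covariance of the fields $z_i=x_i-\sum_nR_{in}y_n$, which are independent of $y$. The covariance $\Sigma$ of their group means has eigenvalues $p_1$ and $p_2=\dots=p_M$, numbered like the $\lambda_n$. The soft variable $q$ measures the spread within a group. For $Z=1$ we put $q=0$ and ignore all statements about it. Let $p=\sum_np_n$, $|\rho|^2=\rho_1^2+(M-1)\rho_2^2$, and

$$
\theta=|\rho|+p+q,\qquad \hat\rho=\rho+\tfrac12(Z-1)q\,\beta .
$$

Below, $c$ and $C$ denote positive constants that may change from line to line.

An arbitrary schedule need not leave the fast variables in equilibrium. We therefore remove their effect on $q$ by a change of variables, an idea familiar from the analysis of noise near manifolds of minima [14].

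**Lemma 1.** *There are a smooth function $\tilde q=q\,[1+O(\theta)]$ and a constant $c_0>0$ such that, with $v=p+c_0|\hat\rho|$, the following hold for small $\theta$ and all $h\ge0$:*

$$
\dot p_n=-2h[\lambda_n+O(\theta)]\,p_n+h^2[s^2\lambda_n+O(\theta)], \tag{8a}
$$

$$
\frac{d}{d\alpha}\ln\tilde q=-2h\kappa_Z\tilde q+h^2s^2\Lambda+O(h\theta^2+h^2\theta), \tag{8b}
$$

$$
\dot v\le-chv+Chq^2+Ch^2, \tag{8c}
$$

$$
L=[1+O(\sqrt\theta)]\Big[\frac12\sum_n\lambda_np_n+\frac{K-M}4\kappa_Zq^2+\frac12\big\langle(\hat\rho_1t_1+\hat\rho_2t_2)^2\big\rangle\Big]. \tag{8d}
$$

*Proof.* The Gaussian averages are smooth in $(\rho,p_1,p_2,q)$ up to the boundary, because differentiation with respect to $P$ inserts second derivatives with respect to $x$. Integration by parts in $z$ turns Eq. (3) into

$$
\dot P=-2h(G/Z+\omega)P+h^2H,
$$

where $G_{ij}=\langle g'(x_i)g'(x_j)\rangle$ and $\omega=\langle\Delta g''(x_i)\rangle=O(\theta)$. By symmetry, $\omega$ is independent of $i$, and $P$, $G$ and $H$ have common eigenspaces. On vectors that are constant on groups, their eigenvalues are $Zp_n$, $Z\lambda_n+O(\theta)$ and $Zs^2\lambda_n+O(\theta)$. This gives Eq. (8a).

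On vectors with zero sum in each group, $P$ has eigenvalue $Zq$. The eigenvalue of $G$ is $\frac12\langle[g'(x_i)-g'(x_j)]^2\rangle$, where $i$ and $j$ are two copies. It vanishes at $q=0$, and $x_i-x_j$ has variance $2Zq$, so it equals $Zq[\kappa+O(\theta)]$. Likewise, the eigenvalue of $H$ is $Zq[s^2\kappa+O(\theta)]$. Thus

$$
\frac d{d\alpha}\ln q=-2h(\kappa q+\omega)+h^2s^2\kappa+O(h\theta^2+h^2\theta). \tag{9}
$$

Since $\Delta$ vanishes at perfect learning, a first-order expansion gives, for $n=n(i)$,

$$
\langle\Delta F(x_i,y)\rangle=\langle\Delta_1F(y_n,y)\rangle+\sum_m\Sigma_{mn}\langle g'(y_m)\,\partial_xF(y_n,y)\rangle+O(\theta^2), \tag{10}
$$

where $\Delta_1=\rho_1t_1+\rho_2t_2+\frac12[p/M+(Z-1)q]\,t_0$. We apply this to

$$
F=g''(x_i)-g'(x_i)\Big(\beta_1y_n+\beta_2\sum_{m\ne n}y_m\Big).
$$

With $u=\beta_1\rho_1+(M-1)\beta_2\rho_2$, Eq. (3) gives $h\langle\Delta F\rangle=h\omega+\dot u$. In the first term of Eq. (10), averaging over $n$ replaces $F$ by $(t_0-\beta_1t_1-\beta_2t_2)/M$, which is orthogonal to $t_1$ and $t_2$. That term is therefore $\frac\nu2[p/M+(Z-1)q]$. The second term is linear in the $p_n$. When all $p_n=1$, it equals $\langle g'g'''\rangle-\beta_1\chi$, and integration by parts gives $\langle g'g'''\rangle=\chi-\kappa$. Hence there are constants $k_n$ with

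$$
h\omega+\dot u=h\Big[\frac\nu2(Z-1)q+\sum_nk_np_n+O(\theta^2)\Big],\qquad \sum_nk_n=\kappa-\Lambda .
$$

Equations (8a) and (9) now yield Eq. (8b) for

$$
\tilde q=q\exp\Big(-2u-\sum_nk_np_n/\lambda_n\Big).
$$

Equation (10) with $F=g'(x_i)y_m$, together with Eq. (9), gives

$$
\dot{\hat\rho}=-h\mathcal F\hat\rho+O(hp+h\theta^2+h^2).
$$

Here $\mathcal F$ represents the positive definite form $\langle(\rho_1t_1+\rho_2t_2)^2\rangle/M$ in the scalar product belonging to $|\rho|$. Adding a small multiple of the resulting inequality for $|\hat\rho|$ to Eq. (8a) proves Eq. (8c).

Finally, smoothness gives $L=L|_{p=0}+\frac12\sum_n\lambda_np_n+O(\theta p)$. At $p=0$ the group means of $z$ vanish, so that in mean square norm

$$
\Delta=\Delta_1+\frac1{2Z}\sum_ig''(y_{n(i)})(z_i^2-P_{ii})+O(\theta^{3/2}).
$$

The sums of $z_i^2$ over different groups are independent, with variance $2(Z-1)Z^2q^2$. The second term is thus orthogonal to the first and has mean square $(K-M)\kappa q^2/2$. By Eq. (5),

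$$
\langle\Delta_1^2\rangle=\langle(\hat\rho_1t_1+\hat\rho_2t_2)^2\rangle+M\nu(Z-1)^2q^2/4 .
$$

So $L$ equals the bracket in Eq. (8d) up to $O(\theta p+\theta^{5/2})$. That bracket is at least $c(p+\theta^2)$, which completes the proof. ∎

*Proof of Theorem 1.* Note that $\theta$ is comparable to $v+\tilde q$. We take for $\mathcal U$ the box $v,\tilde q\le\delta$ with $\delta$ small. There, Eq. (8b) implies

$$
\frac d{d\alpha}\ln\tilde q\le h\,(-\kappa_Z\tilde q+Cv^2+Ch). \tag{11}
$$

By Eqs. (8c) and (11), every box $v,\tilde q\le\delta'$ with $\delta'\le\delta$ is invariant as long as $h\le c\delta'$. In particular, small schedules are admissible.

We first bound the speed at which copies can merge when $\Lambda>0$. Put $Y=e^{Av^2}/\tilde q$. Equation (8c) gives $dv^2/d\alpha\le-chv^2+Chq^2+Ch^2v$. Choosing $A$ large and then $\delta$ small, we obtain from Eq. (8b)

$$
\frac d{d\alpha}\ln Y\le\frac{2h\kappa_Z}{Y}-h^2s^2\Lambda+\frac{Ch}{Y^2}+\frac{Ch^2}{Y}+Ch^2v-hv^2 .
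$$

The last two terms add up to at most $Ch^2\min(\delta,h)$. For small $\delta$, the right side is therefore negative unless $h\le C/Y$, and in that case these two terms are at most $Ch^2/Y$. Maximizing over $h$ gives

$$
\frac{dY^2}{d\alpha}\le\frac{2\kappa_Z^2}{s^2\Lambda}\Big(1+\frac CY\Big).
$$

Consequently, uniformly over admissible schedules and $\alpha\le T$,

$$
Y(\alpha)^2\le\frac{2\kappa_Z^2}{s^2\Lambda}\,\alpha+o(T). \tag{12}
$$

For the lower bound in Eq. (7), it suffices to consider admissible schedules with $L(T)=O(1/T)$ along a sequence $T\to\infty$. Then $p(T)$ and $\theta(T)$ tend to zero by Eq. (8d). Since $\dot p_1\ge-Chp_1$ and $p_1(0)>0$, we have $\int_0^Th\to\infty$. Let $r(\alpha)=\int_\alpha^Th$, fix $r_0>0$, and choose $\varphi$ with $r((1-\varphi)T)=r_0$. We call $[(1-\varphi)T,T]$ the final window.

Equation (8a) bounds $\int h^2$ over this window by a constant, depending on $r_0$, times $p_1(T)$. This integral therefore tends to zero. The right sides of Eq. (3) are $O(h\theta+h^2)$, so Gronwall's inequality, run backwards from $T$, shows that $\theta=o(1)$ throughout the window. Solving Eq. (8a) and using the Cauchy–Schwarz inequality, we find

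$$
\sum_n\lambda_np_n(T)\ge[1-o(1)]\,s^2\!\int_{(1-\varphi)T}^T\!h^2w(r)\,d\alpha\ge[1-o(1)]\frac{s^2}{\varphi T}\Big(\int_0^{r_0}\!\sqrt w\,dr\Big)^2 . \tag{13}
$$

This step is the variational problem that also arises in linear models [10,11].

By Eq. (8b), $\ln\tilde q$ changes by only $o(1)$ during the window. If $\Lambda>0$, Eq. (12) at the start of the window thus gives

$$
\frac{K-M}2\kappa_Z\,q(T)^2\ge\frac{s^2K_*}{[1-\varphi+o(1)]\,T}. \tag{14}
$$

If $K_*=0$, we drop this nonnegative term. We insert Eqs. (13) and (14) into Eq. (8d) and use $a/x+b/x'\ge(\sqrt a+\sqrt b)^2/(x+x')$. Letting $T\to\infty$ and then $r_0\to\infty$ proves the lower bound, because $L/s^2=\epsilon_g/\sigma_\gamma^2$.

For the upper bound, fix $0<\varphi<1$ and a positive $\Lambda'\ge\Lambda$. Up to the time $T_1=(1-\varphi)T$ we use

$$
h=(2s^2\Lambda't)^{-1/2},\qquad t=\alpha+\alpha_0,
$$

with $\alpha_0$ large. This schedule is admissible and satisfies $\dot h=-s^2\Lambda'h^3$.

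For a large constant $A'$, the bounds $v,\tilde q\le A'h$ hold initially and persist. Indeed, where $v=A'h$, Eq. (8c) gives $\dot v\le h^2(-cA'+C\delta A'+C)<A'\dot h$. Where $\tilde q=A'h$, Eq. (11) gives $d\ln\tilde q/d\alpha\le h^2(-\kappa_ZA'+C\delta A'+C)<\dot h/h$. Hence $\theta=O(t^{-1/2})$, and Eq. (8b) becomes

$$
\frac d{dt}\frac1{\tilde q}\ge\kappa_Z\sqrt{\frac2{s^2\Lambda't}}-\Big(\frac1{2t}+\frac C{t^{3/2}}\Big)\frac1{\tilde q}.
$$

Multiplication by $\sqrt t\,e^{-2C/\sqrt t}$ and integration yield

$$
q(T_1)^2\le[1+o(1)]\,\frac{s^2\Lambda'}{2\kappa_Z^2T_1}. \tag{15}
$$

For the cooldown, define $r_1=O(\ln T)$ by $w(r_1)=1/T$, and put $I=\int_0^{r_1}\sqrt w\,dr$, so that $I^2\to M_*$. For $T_1\le\alpha\le T$ we define $r(\alpha)$ and $h$ by

$$
\int_0^{r(\alpha)}\!\sqrt w\,dr=I\,\frac{T-\alpha}{\varphi T},\qquad h=-\dot r=\frac I{\varphi T\sqrt{w(r)}} . \tag{16}
$$

Then $h=O(T^{-1/2})$, and invariance of the boxes keeps $\theta=O(T^{-1/2})$. The integrals of $h\theta$ and $h^2$ over the cooldown are $O(T^{-1/2}\ln T)$. Thus $q(T)=[1+o(1)]\,q(T_1)$, and Eq. (8a) gives

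$$
\sum_n\lambda_np_n(T)=[1+o(1)]\frac{s^2I^2}{\varphi T}+O(T^{-3/2}).
$$

Moreover, Eq. (8c) gives

$$
v(T)\le e^{-cr_1}v(T_1)+C\int_0^{r_1}e^{-cr}(q^2+h)\,dr=o(T^{-1/2}),
$$

since $\sqrt T\,h$ is bounded and tends to zero at each fixed $r$. The last term in Eq. (8d) is therefore negligible, and

$$
\limsup_{T\to\infty}\frac{2TL(T)}{s^2}\le\frac{M_*}\varphi+\frac{(K-M)\Lambda'}{4\kappa_Z(1-\varphi)} .
$$

If $K_*>0$, we take $\Lambda'=\Lambda$ and the fraction stated in the theorem. Otherwise the second term can be made arbitrarily small, and we let $\varphi\to1$. ∎

Lemma 1 also accounts for the apparent benefit of width seen in Ref. [8]. At a small constant rate, Eqs. (8c) and (11) bring $\theta$ down to $O(h)$, and Eq. (8a) gives $p_n\simeq hs^2/2$. To first order in $\eta$, the residual error is then $\eta\sigma_\gamma^2\langle g'^2\rangle/(4Z)$. Its decrease with the width comes entirely from the smaller effective rate $h=\eta/K$.

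We now turn to the stochastic iteration (2) at finite $N$, with no symmetry imposed on the weights. We use one of two conditions.

(A) The functions $g'(y_n)y_m$ and $g''(y_n)y_my_l$ with $m\le l$ are linearly independent.

(B) They remain linearly independent when the functions $g''(y_n)$ are added.

In a vanishing linear combination, $g'(y_n)$ and $g''(y_n)$ are multiplied by polynomials, and all other terms are polynomial in $y_n$. For tanh and softplus, $g'$ has infinitely many complex poles, and those of $g''$ are of higher order. Both polynomials must then vanish, so (B) holds. For the error function, $g''=-xg'$ leaves a Gaussian times a polynomial, whose parts of degree one and three must vanish separately. So (A) holds.

**Theorem 2.** *Assume (A). There are constants $A_0$ and $C_0$ such that for every $\varepsilon>0$ there are $\delta>0$ and $T_0$ with the following property. Let $N\ge M$, let $T\ge T_0$ be an even integer, and let $|J_i-B_{n(i)}|\le\delta$ initially. Run Eq. (2) for $TN$ steps with*

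$$
h=\begin{cases}T^{-1/2},&\alpha<T/2,\\ A_0/(\alpha-T/2+\sqrt T),&\alpha\ge T/2.\end{cases}
$$

*Then there is an event $\mathcal E$ of probability at least $1-\varepsilon$ with $\mathbb E[\epsilon_g(T)\mathbf 1_{\mathcal E}]\le C_0/T$. Under (B), the constants $A_0$ and $C_0$ do not depend on $K$, although $\delta$ and $T_0$ may.*

We write $J_i=B_{n(i)}+m_{n(i)}+d_i$, where the $d_i$ sum to zero in each group. Let $\Gamma_n=\frac1Z\sum_{n(i)=n}d_id_i^{\mathsf T}$ and $S=\|d\|^2=\frac1Z\sum_i|d_i|^2$. The leading part of $\Delta$ is

$$
f=\mathcal Dm+\frac12\sum_ng''(y_n)\,\xi^{\mathsf T}\Gamma_n\xi,\qquad \mathcal Dm=\sum_ng'(y_n)\,m_n\cdot\xi . \tag{17}
$$

For functions of $\xi$, norms and $O(\cdot)$ refer to the root mean square.

**Lemma 2.** *Under (A), $c(|m|+S)\le\|f\|\le C(|m|+S)$, with constants independent of $N$. Under (B), they are also independent of $K$.*

*Proof.* The upper bound follows from $\|\xi^{\mathsf T}\Gamma_n\xi\|\le\sqrt3\operatorname{tr}\Gamma_n$. For the lower bound, split $\xi=(y,\xi_\perp)$ and denote the diagonal blocks of $\Gamma_n$ by $\Gamma_n^\parallel$ and $\Gamma_n^\perp$. The average of $f$ over $\xi_\perp$ is

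$$
\sum_n\Big[g'(y_n)\,m_n^\parallel\cdot y+\tfrac12g''(y_n)\big(y^{\mathsf T}\Gamma_n^\parallel y+\operatorname{tr}\Gamma_n^\perp\big)\Big],
$$

and its norm is at most $\|f\|$. Under (B) this gives $S\le C\|f\|$.

Under (A), we first consider the second Hermite component of $f$ in $\xi_\perp$. Its squared norm is

$$
\frac12\sum_{n,l}\langle g''(y_n)g''(y_l)\rangle\operatorname{tr}(\Gamma_n^\perp\Gamma_l^\perp)\ge\frac\kappa{2Z}\sum_n(\operatorname{tr}\Gamma_n^\perp)^2,
$$

because all terms are nonnegative and the ranks are at most $Z$. This controls the traces, and (A) then controls $\Gamma_n^\parallel$, so again $S\le C\|f\|$.

In both cases, (A) and $\lambda_n>0$ give $c|m|\le\|\mathcal Dm\|\le\|f\|+CS$. ∎

*Proof of Theorem 2.* In this proof, the constants $c$ and $C$ depend on $K$ only through Lemma 2. With $b_i=d_i\cdot\xi$, define

$$
\psi=\frac1Z\sum_i[g(y_{n(i)}+b_i)-g(y_{n(i)})],\qquad \psi_1=\frac1Z\sum_ig'(y_{n(i)}+b_i)\,b_i .
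$$

Since the $d_i$ have zero group sums, both functions are $O(S)$. Their second derivatives in $d$, measured in the norm $\|d\|$, are at most $C(1+\max_i|d_i|)$. The matrix $\mathcal I=\mathcal D^*\mathcal D$ satisfies $c\le\mathcal I\le C$. In analogy with Lemma 1, put

$$
\hat m=m+\mathcal I^{-1}\mathcal D^*\psi,\qquad \tilde S=S-2\,\hat m\cdot\mathcal I^{-1}\mathcal D^*\psi_1 ,
$$

so that $|\tilde S-S|\le C|\hat m|S$. Now let $\theta=|\hat m|+S$. We work in a region $\theta\le\delta_1$ so small that $\max_i|d_i|\le\sqrt{ZS}$ is small too.

Taylor expansion in $m$ gives $\Delta=\mathcal D\hat m+\psi^\perp+O(\theta^2)$, where $\psi^\perp$ is the part of $\psi$ orthogonal to the range of $\mathcal D$. Let a prime denote the derivative along the mean step of Eq. (2), divided by $h/N$. Then

$$
m'=-\mathcal D^*\Delta+O(\theta^2),\qquad \|d'\|\le C\theta\|d\|,\qquad S'=-2\langle\Delta\psi_1\rangle+O(\theta^2S).
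$$

It follows that $\hat m'=-\mathcal I\hat m+O(\theta^2)$. In $\tilde S'$ the terms linear in $\hat m$ cancel, which leaves $\tilde S'=-2\langle\psi^\perp\psi_1\rangle+O(\theta^2S)$. Both $\psi$ and $\psi_1/2$ equal the quadratic term of Eq. (17) up to $O(S\max_i|d_i|)$. Lemma 2, minimized over $m$, therefore gives $\langle\psi^\perp\psi_1\rangle\ge cS^2$, and so

$$
\tilde S'\le-c\tilde S^2+C|\hat m|^2\tilde S .
$$

Let a superscript $+$ denote the value after one step. In every fixed moment norm, $m^+-m$ and $\max_i|d_i^+-d_i|$ are $O(h/\sqrt N)$. Because $g'$ is Lipschitz, $\|d^+-d\|$ is $O(h\|d\|/\sqrt N)$. The increments of $\hat m$ and $\tilde S$ are thus $O(h/\sqrt N)$ and $O(h\tilde S/\sqrt N)$. Their second-order Taylor remainders are $O(h^2/N)$ and $O(h^2\tilde S/N)$. Conditionally on the present state, Young's inequality now yields

$$
\begin{aligned}
N\,\mathbb E[(\tilde S^+)^2-\tilde S^2]&\le-ch\tilde S^3+Ch|\hat m|^6+Ch^4,\\
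N\,\mathbb E[|\hat m^+|^j-|\hat m|^j]&\le-ch|\hat m|^j+ChS^{2j}+Ch^{1+j/2},\qquad j=2,6 .
\end{aligned}\tag{18}
$$

For a large constant $A$, the function $U=\tilde S^2+A|\hat m|^6$ consequently obeys

$$
N\,\mathbb E[U^+-U]\le-chU^{3/2}+Ch^4 . \tag{19}
$$

Let $\mathcal E_\mu$ be the event that the region has not been left by step $\mu$, and set $\mathcal E=\mathcal E_{TN}$. Outside the region, $U$ is bounded below by a positive constant. Our schedule has $\sum_\mu h^4/N\le C/T$. Stopping Eq. (19) at the exit time shows that $\Pr(\mathcal E)\ge1-\varepsilon$ for small $\delta$ and large $T_0$.

By Jensen's inequality, $u_\mu=\mathbb E[U\mathbf 1_{\mathcal E_\mu}]$ satisfies

$$
u_{\mu+1}\le u_\mu-\frac{ch}N u_\mu^{3/2}+\frac{Ch^4}N .
$$

In the first half of training, $u_\mu^{-1/2}$ grows by at least $ch/N$ per step until $u_\mu\le Ch^2=C/T$. The total of all later increases of $u_\mu$ is at most $C/T$. Hence $\mathbb E[S^2\mathbf 1_{\mathcal E_\mu}]\le C/T$ throughout the second half.

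In that half, put $t=\alpha-T/2+\sqrt T$ and choose $A_0=3/c$, with $c$ from Eq. (18). The case $j=2$ shows that $t^2\,\mathbb E[|\hat m|^2\mathbf 1_{\mathcal E_\mu}]$ grows by at most $C/N$ per step. It starts below $T$, so at the end $\mathbb E[|\hat m|^2\mathbf 1_{\mathcal E}]\le C/T$. Since $L\le C(|\hat m|^2+S^2)$, the theorem follows. ∎

We finally compare on-line learning with the least-squares fit to all examples, which for Gaussian noise is the maximum-likelihood fit. Fukumizu showed that in over-realizable networks this fit is governed by the largest noise fluctuations in the singular directions, and in linear networks by extreme eigenvalues [15]. We use that idea in the same order of limits as Theorem 1.

**Theorem 3.** *Let $g(x)=\operatorname{erf}(x/\sqrt2)$ and fix a sufficiently small $\delta>0$. Let $\hat J$ minimize the squared training error on $TN$ examples, subject to $|J_i-B_{n(i)}|\le\delta$. For every $\varepsilon>0$,*

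$$
\lim_{T\to\infty}\liminf_{N\to\infty}\Pr\Big[\epsilon_g(\hat J)\ge(1-\varepsilon)\frac{\sigma_\gamma^2}{2T}(2K-M)\Big]=1 .
$$

The corresponding on-line factor in Eq. (7) is $(\sqrt{M_*}+\sqrt{K-M})^2$. For $M=1$ it is smaller than $2K-M$ as soon as $K\ge6$. For every $M$, the ratio of the two factors tends to $1/2$ as $K\to\infty$.

*Proof.* Constants may now depend on $K$, and $o(\cdot)$ is meant in probability as first $N\to\infty$ and then $T\to\infty$. Let $\hat{\mathbb E}$ be the sample average. Put $r_T^2=s^2(2K-M)/T$, and let $\mathcal B$ be the set of weights with $\|f\|\le2r_T$. By Lemma 2, $|m|\le CT^{-1/2}$ and $|d_i|\le CT^{-1/4}$ on $\mathcal B$. The same lemma gives $\|\Delta-f\|\le C\|f\|^{3/2}$ on the whole constraint set, so it suffices to bound $\|f\|$ from below at $\hat J$.

Let $\bar\gamma=\tilde\gamma\,\mathbf 1\{|\tilde\gamma|\le\ln T\}$ and $F=\frac12\Delta^2-\tilde\gamma\Delta+\bar\gamma f$. Up to normalization and an additive constant, the training error is $\hat{\mathbb E}F-\hat{\mathbb E}[\bar\gamma f]$. We claim that, uniformly on $\mathcal B$, it equals

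$$
\tfrac12\|f\|^2-\hat{\mathbb E}[\bar\gamma f]+o(1/T). \tag{20}
$$

The function $F$ depends on the weights through $a_n=m_n\cdot\xi$ and $b_i=d_i\cdot\xi$. Define $\bar F$ by first projecting $a$ and $b$ radially onto the balls of radii $T^{-1/3}$ and $T^{-1/6}$. On these balls, and along directions with zero group sums in $b$, Taylor's formula shows that $\Delta$ and the gradient of $\Delta-f$ are $O(T^{-1/3})$. Hence $\bar F$ is Lipschitz in $(a,b)$ with constant

$$
C\big[(1+|\tilde\gamma|)T^{-1/3}+|\tilde\gamma-\bar\gamma|\big],
$$

whose root mean square is $O(T^{-1/3})$.

We use the vector contraction inequality [16]: if $|F_\mu(J)-F_\mu(J')|\le|u_\mu(J)-u_\mu(J')|$ for vector-valued $u_\mu$, then $\mathbb E\sup_J\sum_\mu\pm F_\mu\le\sqrt2\,\mathbb E\sup_J\sum_{\mu,j}\pm u_{\mu j}$, with independent random signs. Since $\bar F=0$ at perfect learning, symmetrization gives

$$
\mathbb E\sup_{\mathcal B}|\hat{\mathbb E}\bar F-\mathbb E\bar F|\le C\,T^{-1/3}\,T^{-1/4}\,T^{-1/2}=o(1/T).
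$$

The projection alters a fresh example with probability at most $Ce^{-cT^{1/6}}$. Thus $\mathbb E\bar F=\frac12\|f\|^2+o(1/T)$.

It remains to control the training examples that the projection alters. A $k\times l$ standard Gaussian matrix has norm above $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$ [17]. For large $T$, there are at most $e^{2N}$ sets of $\lfloor N/\ln T\rfloor$ examples. With probability tending to one, every set of at most this size therefore satisfies

$$
\sum_\mu\tilde\gamma_\mu^2\le CN,\qquad \sum_\mu(u\cdot\xi^\mu)^2\le CN|u|^2\quad\text{for all }u .
$$

For any weights in $\mathcal B$, such a set contains at most $CNT^{-1/6}<\lfloor N/\ln T\rfloor$ altered examples. The altered examples thus themselves form such a set. Since $\Delta$ is bounded,

$$
|F|+|\bar F|\le C(1+|\tilde\gamma|)(|a|+|b|)+C|b|^2\ln T .
$$

By the Cauchy–Schwarz inequality, the altered examples contribute $O(NT^{-1/4})$ to the sum over the sample, and $O(T^{-5/4})$ to the average. This proves Eq. (20).

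We now construct trial weights with $f=f_1+f_2$, where

$$
f_1=\sum_ng'(y_n)\,m_n^\perp\cdot\xi_\perp,\qquad f_2=\frac12\sum_ng''(y_n)\big(\xi_\perp^{\mathsf T}\Gamma_n\xi_\perp-\operatorname{tr}\Gamma_n\big).
$$

The trace term is supplied by $m_n^\parallel=\frac12(\operatorname{tr}\Gamma_n)B_n$, because $yg'(y)=-g''(y)$. The functions $f_1$ and $f_2$ are orthogonal.

Let $\mathcal G_{nl}=\langle g'(y_n)g'(y_l)\rangle$ and $u_n=\hat{\mathbb E}[\bar\gamma g'(y_n)\xi_\perp]$. Given the teacher fields and the noise, the $u_n$ are Gaussian, and the law of large numbers gives $u_n\cdot u_l=[s^2\mathcal G_{nl}+o(1)]/T$. The choice $m^\perp=\mathcal G^{-1}u$ yields

$$
\|f_1\|^2=\hat{\mathbb E}[\bar\gamma f_1]=[M+o(1)]\,s^2/T .
$$

Next, let $W_n=\hat{\mathbb E}[\bar\gamma g''(y_n)(\xi_\perp\xi_\perp^{\mathsf T}-\mathbb 1)]$. By the Marchenko–Pastur theorem [18], its spectral distribution converges, as $N\to\infty$, to the law with free cumulants $T^{1-j}\,\mathbb E[(\bar\gamma g'')^j]$. After rescaling by $\sqrt T$, this law tends to the semicircle with edge $2s\sqrt\kappa$. The top $Z-1$ eigenvalues of $W_n$ are therefore at least $[2-o(1)]s\sqrt{\kappa/T}$.

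We take $\Gamma_n$ to be $2s/\sqrt{\kappa T}$ times the projector onto the corresponding eigenvectors. It is realized by placing the $d_i$ at the vertices of a regular simplex. Since $\langle g''\rangle=0$,

$$
\|f_2\|^2=2(K-M)s^2/T,\qquad \hat{\mathbb E}[\bar\gamma f_2]\ge[2(K-M)-o(1)]\,s^2/T .
$$

The trial weights lie in $\mathcal B$, and they give Eq. (20) a value of at most $-[\frac12-o(1)]\,r_T^2$.

Suppose that the minimizer has $\|f\|=x\,r_T$ with $x\le1-\varepsilon$. Comparison with the trial weights gives $\hat{\mathbb E}[\bar\gamma f]\ge[\frac12(1+x^2)-o(1)]\,r_T^2$. Replacing $(m,d)$ by $((1+\varepsilon)m,\sqrt{1+\varepsilon}\,d)$ multiplies $f$ by $1+\varepsilon$ and stays within $\mathcal B$. It changes Eq. (20) by at most

$$
\Big\{\frac\varepsilon2\big[(1+\varepsilon)x^2-1\big]+o(1)\Big\}r_T^2<0,
$$

which contradicts minimality. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

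In conclusion, we have determined the optimal asymptotic error of noisy on-line learning in over-realizable soft committee machines, for symmetric states near perfect learning. The soft modes leave the rate $1/T$ intact. When noise pushes the copies apart, however, a fixed share of the data must be spent on merging them. This price grows without bound in the width only for rescaled error functions, and for the usual one a sufficiently wide on-line student still generalizes better than the least-squares fit. Our results are local, and the on-line results concern the final weights at a known training horizon. We have not treated the escape from the symmetric plateau, and the exact constant for initial states without permutation symmetry remains open.

---

[1] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning* (Cambridge University Press, 2001).

[2] M. Biehl and H. Schwarze, J. Phys. A **28**, 643 (1995).

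[3] D. Saad and S. A. Solla, Phys. Rev. Lett. **74**, 4337 (1995); Phys. Rev. E **52**, 4225 (1995).

[4] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala, and L. Zdeborová, NeurIPS (2019), arXiv:1906.08632.

[5] D. Saad and M. Rattray, Phys. Rev. Lett. **79**, 2578 (1997); M. Rattray and D. Saad, Phys. Rev. E **58**, 6379 (1998).

[6] T. K. Leen, B. Schottky, and D. Saad, Phys. Rev. E **59**, 985 (1999).

[7] M. Opper, Phys. Rev. Lett. **77**, 4671 (1996); S. Amari, Neural Comput. **10**, 251 (1998).

[8] F. Richert, R. Worschech, and B. Rosenow, arXiv:2104.14546.

[9] M. Zhou, R. Ge, and C. Jin, arXiv:2102.02410; W. Xu and S. S. Du, arXiv:2302.10034.

[10] B. Bordelon and F. Mori, arXiv:2602.04774.

[11] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, and L. Wu, arXiv:2602.06797.

[12] X. Zhai, A. Kolesnikov, N. Houlsby, and L. Beyer, *Scaling vision transformers*, CVPR (2022); J. Ma and Y. Chen, arXiv:2607.10959.

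[13] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, *Stochastic collapse*, NeurIPS (2023).

[14] G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991); Z. Li, T. Wang, and S. Arora, *What happens after SGD reaches zero loss?*, ICLR (2022).

[15] K. Fukumizu, *Generalization error of linear neural networks in unidentifiable cases*, ALT (1999); Ann. Statist. **31**, 833 (2003).

[16] A. Maurer, *A vector-contraction inequality for Rademacher complexities*, ALT (2016).

[17] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (Elsevier, 2001), p. 317.

[18] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).
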